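\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Tracking Exponents for Strongly Convex\\ Online Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how well the coefficient matrix of sparse subspace clustering can be tracked over a sliding window of $T$ points, when each estimate is formed before the newest point is seen. The points have unit norm, and the Gram matrix of every window has condition number at most a fixed $\kappa>1$. Slow variation is not assumed. With tuning parameter $\lambda=\sqrt T$, the best worst-case time average of the squared Frobenius error is $\Theta(T^\alpha)$, where
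\[
\alpha=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.
\]
More generally, as $\lambda\to\infty$ with $\lambda\le\sqrt T$, it is $\min\{T,\lambda^{2/(1-\alpha)}\}^{\alpha+o(1)}$. The average dynamic regret obeys the same laws multiplied by $\lambda$. The lower bounds hold for randomized algorithms with unlimited computation. They are matched by one proximal gradient step per arrival, provided the iterate is shifted along with the window.
\end{abstract}

\noindent\textbf{Keywords:} Subspace clustering; sliding windows; tracking error; lower bounds; Hilbert matrix.

\section{Introduction and Problem Setup}
\label{sec:intro}

When data arrive as a stream, the optimization problems used to extract their structure change with every sample, and a solver must follow a moving solution. Guarantees for such solvers are usually stated in terms of the speed of that solution. If the problem comes from a sliding window, however, the speed is not a free parameter: it is determined by the points that enter and leave. The present paper finds how large it can be in one such problem, and what this implies for every online algorithm.

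The problem is sparse subspace clustering (SSC) \cite{EV}. SSC writes each point as a sparse combination of the others and then applies spectral clustering to the coefficients. Madden, Becker and Dall'Anese \cite{MBD} proposed an online version that updates the coefficients by one proximal gradient step per arrival. We study this sparse representation (SR) step in their strongly convex setting.

To be specific, let $x_1,x_2,\ldots\in\R^N$ be the stream.\footnote{\emph{Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. Inequalities between vectors are entrywise. Constants hidden by $\lesssim$ and $\gtrsim$ depend only on $\kappa$ unless stated otherwise.} For $t\ge T$, let $W_t=\{t-T+1,\ldots,t\}$, let $X_t$ have columns $x_i$ for $i\in W_t$, and let $G_t=X_t^\top X_t$. The SR problem at time $t$ is
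\begin{equation}
C_t^*=\argmin_{\operatorname{diag}(C)=0}F_t(C),\qquad F_t(C)=\|C\|_1+f_t(C),\qquad f_t(C)=\frac\lambda2\|X_t-X_tC\|_F^2. \tag{SR$_t$}
\end{equation}
Rows and columns are indexed by arrival times, and matrices are padded with zeros outside $W_t\times W_t$. As in \cite{MBD}, an \emph{online algorithm} chooses a feasible $C_t$ using only $x_1,\ldots,x_{t-1}$. We also allow it to be randomized. Write
\[
e_t=\|C_t-C_t^*\|_F,\qquad \sigma_t=\|C_{t+1}^*-C_t^*\|_F .
\]

\begin{assumption}
Every $x_t$ has unit norm. For a fixed $\kappa>1$, the extreme eigenvalues of every $G_t$ satisfy $0<m_t\le M_t\le\kappa m_t$.
\end{assumption}

This is a uniform version of Assumption~1 of \cite{MBD} for normalized data. It implies $N\ge T$ and $1/\kappa\le m_t\le M_t\le\kappa$. Throughout, set
\[
L=\frac{\kappa-1}{\kappa+1},\qquad \alpha=\frac2\pi\arcsin L,\qquad \beta=1-\alpha,\qquad \theta=\frac1\lambda,\qquad \Lambda=\min\{T,\lambda^{2/\beta}\}.
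\]

The tracking bound of \cite{MBD} has the form $\limsup_t e_t\le\sup_t\sigma_t/(1-L)$. For general strongly convex sequences with drift $\sigma$, it was shown in \cite{MBD2} that this is tight for gradient descent, and that first-order methods can be forced to have error $(\sqrt\kappa-1)\sigma/2$. Bounds in terms of path lengths and their squares are available for the elastic net \cite{Fosson} and for variational inequalities \cite{HSG}. Without strong convexity, \cite{KMT} gives the tight rate of proximal gradient in terms of the drift of the cost, and improves on it by acceleration. All of these results take the variation as given, and the lower bounds among them use costs that are not of the form (SR$_t$). For (SR$_t$) itself, $\sup_t\sigma_t^2$ can be of order $T$ for every $\kappa>1$ (Remark~\ref{rem:single}). The resulting guarantee is then no better than the one for $C_t=0$.

Under Assumption~1, we prove the following about time averages.

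\smallskip\noindent
i) For every stream and every $\lambda\ge1$, the average of $\sigma_t^2$ is $\mathcal O(\Lambda^\alpha)$. One shifted proximal gradient step per arrival therefore gives average $e_t^2$ of order at most $\Lambda^\alpha$, and average dynamic regret of order at most $\lambda\Lambda^\alpha$ (Section~\ref{sec:upper}).

\smallskip\noindent
ii) For large $\lambda\le\sqrt T$, no online algorithm improves the exponent $\alpha$ in either bound. For $\lambda=\sqrt T$, none improves them by more than a factor depending on $\kappa$ (Section~\ref{sec:lower}).

\smallskip
For example, $\kappa=3$ gives $\Lambda^\alpha=\min\{T^{1/3},\lambda\}$. We are not aware of an earlier bound for this problem that is sublinear in $T$ without a hypothesis on the variation.

\section{Online Sparse Representation}
\label{sec:upper}

Problem (SR$_t$) separates into one lasso problem per column. While $x_j$ is in the window, the points older than $x_j$ only leave, and the younger ones only enter. We combine this observation with two classical facts.

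\smallskip\noindent
\emph{Wielandt's inequality} \cite[Sec.~7.4]{HJ}. If $G$ is positive definite with condition number at most $\kappa$ and $a^\top b=0$, then $|a^\top Gb|\le L\,(a^\top Ga)^{1/2}(b^\top Gb)^{1/2}$.

\smallskip\noindent
\emph{Arveson's distance formula, for finite nests} \cite{Arveson}. Let $U_1\supseteq\cdots\supseteq U_n$ and $V_1\subseteq\cdots\subseteq V_n$ be Euclidean spaces. Suppose a bilinear form on $U_1\times V_n$ has norm at most $L$ on each $U_i\times V_i$. Then some bilinear form of norm at most $L$ on $U_1\times V_n$ agrees with it on each $U_i\times V_i$.

\smallskip
The next proof sums time-shifted optimality conditions with nonnegative weights and passes to the frequency domain. This device is the multiplier method of Zames and Falb \cite{ZF}.

\begin{lemma}
\label{lem:var}
Let Assumption~1 hold. Fix $j$ and times $t_1<\cdots<t_n$ whose windows contain $j$. Let $c_i$ be column $j$ of $C^*_{t_i}$ for $1\le i\le n$, and let $c_i=0$ for all other integers $i$. Then
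\[
\sum_{i\in\mathbb Z}\|c_{i+1}-c_i\|^2\le 9\sqrt\kappa\,(\kappa+1)^2\,n^\alpha .
\]
\end{lemma}

\begin{proof}
Let $X$ be the matrix of all points that share a window with $x_j$. Write $c_i=a_i+b_i$, where $a_i$ is supported on indices below $j$ and $b_i$ on indices above $j$. Put $p_i=Xa_i$ and $q_i=Xb_i$. Let $U_i$ and $V_i$ be the spans of the points of $W_{t_i}$ that are older and younger than $x_j$, respectively. The $U_i$ decrease and the $V_i$ increase. By the two facts above, there is a matrix $K$ with $\|K\|\le L$ and
\[
\ip{u}{v}=\ip{u}{Kv}\qquad(u\in U_i,\ v\in V_i,\ 1\le i\le n).
\]

Let $\psi(c)=\theta\|c\|_1-\ip{x_j}{Xc}$. For every $c'$ supported on $W_{t_i}\setminus\{j\}$, optimality of $c_i$ gives
\begin{equation}
\label{eq:vi}
\ip{p_i+q_i}{X(c_i-c')}\le\psi(c')-\psi(c_i).
\end{equation}
The choice $c'=0$ yields $\|p_i+q_i\|\le1$. Since $\|p_i+q_i\|^2\ge(1-L^2)\|p_i\|^2$, we obtain $-\psi(a_i)\le\|p_i\|\le(1-L^2)^{-1/2}$. The same holds for $b_i$.

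For $h\ge1$, the choices $c'=a_{i+h}+b_i$ and $c'=a_i+b_{i-h}$ are both admissible in \eqref{eq:vi}. As $\psi$ is separable, they give
\begin{align*}
\ip{p_i+Kq_i}{p_i-p_{i+h}}&\le\psi(a_{i+h})-\psi(a_i),\\
\ip{q_i+K^\top p_i}{q_i-q_{i-h}}&\le\psi(b_{i-h})-\psi(b_i).
\end{align*}
Summed over $1\le i\le n$, each right side telescopes to at most $\min\{h,n\}(1-L^2)^{-1/2}$. The left sides vanish for all other $i$.

Define weights by $(1-\zeta)^\beta=1-\sum_{h\ge1}w_h\zeta^h$. They are nonnegative and sum to one. The quantity $\sum_hw_h\min\{h,n\}=\sum_{k=0}^{n-1}\sum_{h>k}w_h$ is the coefficient of $\zeta^{n-1}$ in $(1-\zeta)^{\beta-2}$. It therefore equals $\prod_{k=1}^{n-1}(1+\alpha/k)\le\mathrm e\,n^\alpha$. Let $(\mathcal Dp)_i=p_i-\sum_hw_hp_{i+h}$. Adding the inequalities with weights $w_h$, and using inner products in $\ell^2(\mathbb Z;\R^N)$, we find
\begin{equation}
\label{eq:energy}
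\ip{\mathcal Dp}{p}+\ip{\mathcal Dq}{q}+2\ip{\mathcal Dp}{Kq}\le\frac{2\mathrm e\,n^\alpha}{\sqrt{1-L^2}} .
\end{equation}

The operator $\mathcal D$ has Fourier multiplier $\phi(\xi)=(1-\mathrm e^{\mathrm i\xi})^\beta$. By Parseval's identity, the left side of \eqref{eq:energy} is at least
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(\operatorname{Re}\phi-L|\phi|\bigr)\bigl(\|\hat p\|^2+\|\hat q\|^2\bigr)\,d\xi .
\]
Put $s=|1-\mathrm e^{\mathrm i\xi}|\le\min\{|\xi|,2\}$. The definition of $\beta$ means that $\cos(\pi\beta/2)=L$. By concavity of the cosine on $[0,\pi/2]$,
\[
\operatorname{Re}\phi-L|\phi|=s^\beta\Bigl(\cos\frac{\beta(\pi-|\xi|)}2-L\Bigr)\ge s^\beta(1-L)\frac{|\xi|}\pi\ge\frac{1-L}{2\pi}s^2 .
\]
Hence
\[
\sum_i\bigl(\|p_{i+1}-p_i\|^2+\|q_{i+1}-q_i\|^2\bigr)\le\frac{4\pi\mathrm e\,n^\alpha}{(1-L)\sqrt{1-L^2}}=\frac{\pi\mathrm e(\kappa+1)^2}{\sqrt\kappa}\,n^\alpha .
\]
All the $a_i$ are supported in one window, so $\|a_{i+1}-a_i\|^2\le\kappa\|p_{i+1}-p_i\|^2$. The same is true of the $b_i$, and $\pi\mathrm e<9$.
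\end{proof}

Taking every time in the life of $x_j$ gives the bound $T^\alpha$. The lemma also applies to subsequences, and this lets us exploit sparsity.

\begin{theorem}
\label{thm:var}
Under Assumption~1, for all $\lambda\ge1$ and $R\ge T$,
\[
\frac1R\sum_{t=T}^{T+R-1}\sigma_t^2\lesssim\Lambda^\alpha .
\]
\end{theorem}

\begin{proof}
Fix $j$, and let $X$ be as above. Two windows cover its columns, so $\|X\|^2\le2\kappa$. As $c$ ranges over the values of column $j$ during the life of $x_j$, let $\mathcal R$ be the set of residuals $x_j-Xc$, and let $\mathcal A$ be the union of the supports. Comparison with $c=0$ shows that every residual has norm at most one. By optimality, each $i\in\mathcal A$ satisfies $|\ip{x_i}{r}|=\theta$ for some $r\in\mathcal R$. We bound $|\mathcal A|$ by a standard chaining argument.

Suppose $n$ residuals are at pairwise distance at least $\rho$, where $\rho\le1$. Lemma~\ref{lem:var}, applied to their times, gives $(n-1)\rho^2\lesssim n^\alpha$. Thus $n\lesssim\rho^{-2/\beta}$.

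Let $\rho_k=2^k\theta/4$, and let $k_*$ be the first $k$ with $\rho_k\ge1$. For $0\le k<k_*$, choose a maximal $\rho_k$-separated subset $\mathcal N_k$ of $\mathcal R$, and put $\mathcal N_{k_*}=\{0\}$. Give each $y\in\mathcal N_k$ a parent $y'\in\mathcal N_{k+1}$ with $\|y-y'\|\le\rho_{k+1}$. Every residual is then the sum of a vector of norm at most $\theta/4$ and one difference $y-y'$ from each level. Consequently, for each $i\in\mathcal A$ there are $k$ and $y\in\mathcal N_k$ with
\[
|\ip{x_i}{y-y'}|\ge\frac{\theta}{4(k+1)^2}.
\]
Since $\|X\|^2\le2\kappa$, a given $y$ accounts for at most $8\kappa\,4^k(k+1)^4$ indices. As $\beta<1$,
\[
|\mathcal A|\lesssim\sum_{k\ge0}(2^k\theta)^{-2/\beta}\,4^k(k+1)^4\lesssim\lambda^{2/\beta}.
\]

Consider two consecutive windows containing $j$. Suppose the departing point has coefficient zero in the first and the arriving point has coefficient zero in the second. Then the two columns are equal, since both are the unique minimizer over the common points. Every change can thus be charged to a different element of $\mathcal A$, and the life of $x_j$ splits into at most $\min\{T,1+|\mathcal A|\}\lesssim\Lambda$ intervals on which column $j$ is constant.

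Apply Lemma~\ref{lem:var} with one time from each interval. It shows that column $j$ contributes $\lesssim\Lambda^\alpha$ to $\sum_t\sigma_t^2$, including its creation and deletion. At most $T+R\le2R$ columns contribute.
\end{proof}

Consider now the iteration of \cite{MBD}, with the iterate shifted along with the window. Start from $C_T=0$, let $\gamma_t=2/(\lambda(m_t+M_t))$, and compute
\begin{equation}
\label{eq:alg}
C_t^+=\operatorname{prox}_{\gamma_t\|\cdot\|_1,\ \operatorname{diag}(\cdot)=0}\bigl(C_t-\gamma_t\nabla f_t(C_t)\bigr).
\end{equation}
To obtain $C_{t+1}$, delete the row and column of the departing point from $C_t^+$, and give the arriving point a zero row and column.

\begin{corollary}
\label{cor:upper}
Under Assumption~1, for all $\lambda\ge1$ and $R\ge T$, this algorithm satisfies
\[
\frac1R\sum_{t=T}^{T+R-1}e_t^2\lesssim\Lambda^\alpha,\qquad
\frac1R\sum_{t=T}^{T+R-1}\bigl(F_t(C_t)-F_t(C_t^*)\bigr)\lesssim\lambda\Lambda^\alpha .
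\]
\end{corollary}

\begin{proof}
The map \eqref{eq:alg} is an $L$-contraction with fixed point $C_t^*$. Deleting entries on which $C_{t+1}^*$ vanishes cannot increase the distance to $C_{t+1}^*$. Hence $e_{t+1}\le Le_t+\sigma_t$, as in \cite{MBD}. Young's convolution inequality gives $\sum e_t^2\le(1-L)^{-2}(e_T^2+\sum\sigma_t^2)$. Each optimal column satisfies $\|Xc\|\le1$, so $e_T^2\le\kappa T$. Theorem~\ref{thm:var} now gives the first bound.

For the second, $(\gamma_t^{-1}I-\lambda G_t)(C_t-C_t^+)$ is a subgradient of the constrained objective at $C_t^+$. Its Frobenius norm is at most $\lambda\kappa e_t$, so $F_t(C_t^+)\le F_t(C_t^*)+\lambda\kappa e_t^2$.

Let $y$ be row $i=t-T+1$ of $C_t^+$. This row of $C_{t+1}^*$ is zero, so $\|y\|\le e_t+\sigma_t$. For $j\ne i$ we have $|\nabla f_t(C_t^*)_{ij}|\le1$. Setting $y_j$ to zero therefore changes the cost of column $j$ by
\[
-|y_j|-y_j\nabla f_t(C_t^+)_{ij}+\tfrac\lambda2y_j^2\le|y_j|\,\bigl|\nabla f_t(C_t^+)_{ij}-\nabla f_t(C_t^*)_{ij}\bigr|+\tfrac\lambda2y_j^2 .
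\]
These changes total at most $\lambda\kappa e_t\|y\|+\frac\lambda2\|y\|^2$. The deleted column had nonnegative cost, and the new column costs $\lambda/2$. Thus
\[
F_{t+1}(C_{t+1})-F_t(C_t^*)\lesssim\lambda(1+e_t^2+\sigma_t^2).
\]
Sum over $t$, using $F_T(C_T)=\lambda T/2$ and $F_t\ge0$.
\end{proof}

\begin{remark}
The shift matters. The iteration as written in \cite{MBD} indexes matrices by position in the window. Let $\ip{x_{2i-1}}{x_{2i}}=L$, let all other pairs in a window be orthogonal, and let $\lambda\ge2/L$. Each point uses only its partner, with coefficient $L-\theta$. With positional indexing, consecutive minimizers have disjoint supports and squared distance $2(T-1)(L-\theta)^2$. Their distance is at most $e_t+e_{t+1}$ for the unshifted iteration, whose average squared error is therefore $\gtrsim T$.
\end{remark}

\begin{remark}
Suppose the points have unit norm and $M_t\le M$, but $G_t$ may be singular. Adding the term $\frac{\lambda_r}2\|C\|_F^2$ suggested in \cite{MBD} amounts to appending to $x_t$ the $(t\bmod T)$-th basis vector of $\R^T$, scaled by $\sqrt{\lambda_r/\lambda}$. After normalization, Theorem~\ref{thm:var} and Corollary~\ref{cor:upper} apply to the regularized problem, with $\kappa=1+\lambda M/\lambda_r$ and tuning parameter $\lambda+\lambda_r$.
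\end{remark}

\section{Worst-Case Streams}
\label{sec:lower}

We next show that more computation cannot improve these exponents.

\begin{theorem}
\label{thm:lower}
Fix $\kappa>1$ and $0<\delta<\alpha$. There are constants $c,\lambda_0>0$ with the following property. Whenever $\lambda_0\le\lambda\le\sqrt T$ and $N\ge T$, there is a random stream in $\R^N$, always satisfying Assumption~1, on which every online algorithm has
\[
\liminf_{R\to\infty}\frac1R\sum_{t=T}^{T+R-1}\mathbb E\,e_t^2\ge c\,\Lambda^{\alpha-\delta}.
\]
If $\lambda=\sqrt T$, the right side can be replaced by $c\,T^\alpha$, with $c$ and $\lambda_0$ depending only on $\kappa$.
\end{theorem}

The construction has two parts. \emph{Ladders} couple the points about to leave with those that have just arrived, through a Hilbert matrix. They make a single column move at essentially the rate of Lemma~\ref{lem:var}. To make many columns move at once, many points must rely on the same ladder. Direct correlations would destroy the condition number, so we use a \emph{funnel}, in which the correlations cancel until soft-thresholding is applied.

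\subsection*{Reduction to Gram matrices}

Call the arrival times \emph{nodes}. We will define a symmetric array $H$ on the nodes, with zero diagonal, whose restriction $H_t$ to each window satisfies $\|H_t\|\le L$. There is then a stream in $\R^N$ with $G_t=I-H_t$. Indeed, after realizing the first window, choose each new point to have the prescribed inner products with its $T-1$ predecessors. Complete it to unit length in an orthogonal direction, which is possible because the Schur complement is positive. This stream satisfies Assumption~1.

The random stream is obtained by multiplying each $x_i$ by an independent uniform sign $s_i$. This multiplies $(C_t^*)_{ij}$ by $s_is_j$. Since $s_t$ is independent of $C_t$ and the earlier signs,
\begin{equation}
\label{eq:signs}
\mathbb E\,e_t^2\ge\sum_{j<t}(C_t^*)_{tj}^2 .
\end{equation}
The right side does not depend on the signs, so we work with the unsigned stream from now on.

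Fix a time $t$ and a column $j\in W_t$. Put $z_j=1$, and $z_i=-(C_t^*)_{ij}$ for $i\neq j$. The cost of the column, divided by $\lambda$, is $\theta\sum_{i\ne j}|z_i|+\frac12z^\top(I-H_t)z$. Therefore
\begin{equation}
\label{eq:fp}
z_i=\mathcal S\bigl((H_tz)_i\bigr)\quad(i\ne j),\qquad \mathcal S(x)=\operatorname{sign}(x)(|x|-\theta)_+ .
\end{equation}
Suppose $\Omega\subseteq W_t\setminus\{j\}$ is coupled to the rest of the window only through one node $v\notin\Omega$, and $\|H_{\Omega,v}\|\le\eps$. Then \eqref{eq:fp} gives $\|z_\Omega\|\le L\|z_\Omega\|+\eps|z_v|$, that is,
\begin{equation}
\label{eq:cut}
\|z_\Omega\|\le\omega\eps|z_v|,\qquad \omega=\frac1{1-L}.
\end{equation}

\subsection*{The construction}

The parameters are reals $\eps>0$ and $\ell\in(0,L]$ and positive integers $D,J,d,n$, with $n$ divisible by $3$. Set
\[
\mu=\frac{\arcsin\ell}{\pi}<\frac12,\qquad A_i=\Bigl(\frac{\eps^2}{30}\Bigr)^i,\qquad B_i=A_D\Bigl(\frac\eps8\,n^{\mu-1/2}\Bigr)^i .
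\]
For $0\le i<D$, let $k_i$ be the largest power of $3$ not exceeding $(\eps A_i\lambda/2)^2$. We assume the following conditions, which are verified at the end of the proof:
\begin{equation}
\label{eq:cond}
\eps\le\min\Bigl\{\frac L7,(60\omega)^{-D-1}\Bigr\},\quad
\theta\le\frac{\eps^2A_{D-1}}{40},\quad
k_0\le J\le\prod_{i<D}k_i,\quad
\frac{\eps B_{d-1}}{\sqrt n}\ge2\theta .
\end{equation}
Entries of $H$ are assigned symmetrically, and all unassigned entries are zero.

\smallskip\noindent
\emph{Funnel.} Start with $J$ nodes, called \emph{targets} or hubs of level $0$. For $i=0,\ldots,D-1$, split the hubs of level $i$ into as few groups of size at most $k_i$ as possible. For each group, create $k_i$ \emph{relays} and one hub $v'$ of level $i+1$. Label the relays bijectively, and the group members injectively, by the elements of $\mathbb F_3^{\log_3k_i}$. For each relay $y$ and group member $v$, set
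\[
H_{yv}=\frac{\eps}{\sqrt{k_i}}\cos\frac{2\pi\,y\cdot v}{3},\qquad H_{yv'}=\frac\eps{\sqrt{k_i}} .
\]
By \eqref{eq:cond}, there is a single hub of level $D$, the \emph{top hub}. Each level adds at most $(k_i+1)\lceil J/k_i\rceil\le4J$ nodes, so the funnel has at most $5DJ$ nodes.

\smallskip\noindent
\emph{Ladders.} Take the complete ordered $n$-ary tree of depth $d$. Number its $\nu\le2n^d$ non-root vertices in preorder. Vertex number $i$ has the \emph{early node} $i$ and the \emph{late node} $T+i$. Place the funnel on the nodes $\nu+1,\ldots,P$, where we will ensure $P\le T$. The top hub plays the role of the late node of the root.

Each non-leaf vertex defines a ladder. Its \emph{driver} is the late node $v$ of that vertex. Its members are the early nodes $o_1,\ldots,o_n$ and the late nodes $w_1,\ldots,w_n$ of the children. Set
\[
H_{vo_i}=H_{vw_i}=\frac\eps{\sqrt n},\qquad H_{o_iw_l}=\frac{\ell}{\pi(i-l-\mu)}\quad(i>l).
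\]

\smallskip\noindent
\emph{Repetition.} Use $\lfloor T/P\rfloor$ copies of this configuration, translated by $0,P,2P,\ldots$. They occupy disjoint subsets of $\{1,\ldots,2T\}$. Repeat the pattern with period $2T$. Different copies are not coupled, so it suffices to analyze one.

\smallskip
The node $o_i$ leaves exactly when $w_i$ arrives. If $r$ late members of a ladder have arrived, its members in the window are among $o_{r+1},o_{r+2},\ldots,o_n$ and $w_r,w_{r-1},\ldots,w_1$. Give the nodes in each of these two lists the \emph{offsets} $0,1,2,\ldots$, in the order shown. Let $\Gamma$ be the restriction of $H_t$ to these members. Its entry between offsets $i$ and $l$ in opposite lists is
\[
\frac{\ell}{\pi(i+l+1-\mu)},
\]
and its entries within a list are zero.

We use a positive eigenvector of the generalized Hilbert matrix. Such eigenvectors are classical; see \cite{Rosenblum}. For $0<\mu\le\frac12$, let $u_i=\prod_{l=1}^i(1-\mu/l)$, with $u_0=1$. Then
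\begin{equation}
\label{eq:hilbert}
\sum_{l\ge0}\frac{u_l}{i+l+1-\mu}=\frac{\pi u_i}{\sin\pi\mu},\qquad
\sum_{l\ge k}\frac{u_l}{l+1}=\frac{u_k}\mu,\qquad u_i\le(i+1)^{-\mu}.
\end{equation}
Since $\sum_lu_lx^l=(1-x)^{\mu-1}$, the first sum is the beta integral $\int_0^1x^{i-\mu}(1-x)^{\mu-1}dx$. The second sum telescopes, and the last inequality follows from $1-x\le\mathrm e^{-x}$. We regard a sequence indexed by offsets as a vector on the members of the ladder.

\subsection*{Analysis}

\begin{lemma}
\label{lem:norm}
Suppose that $\ell=L-4\eps$, or that $d=1$ and $\ell=L$. Then $\|H_t\|\le L$ for all $t$.
\end{lemma}

\begin{proof}
A block between a group and its relays is $\eps$ times a submatrix of the real part of a unitary Fourier matrix. These blocks use disjoint sets of nodes. So do the stars joining each hub to its own relays, which have norm $\eps$. Hence the funnel entries form a matrix of norm at most $2\eps$.

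A window contains at most $n$ members of a ladder, so the star at each driver has norm at most $\eps$. Splitting these stars by the parity of their depth bounds their total norm by $2\eps$.

Let $g$ be the sequence in \eqref{eq:hilbert} with $\frac12$ in place of $\mu$, so that $g_n=4^{-n}\binom{2n}n\ge1/(2\sqrt n)$. For every offset $i<n$,
\begin{equation}
\label{eq:slack}
(\Gamma g)_i\le\frac\ell\pi\sum_{l<n}\frac{g_l}{i+l+\frac12}\le\ell g_i-\frac\ell\pi\sum_{l\ge n}\frac{g_l}{2(l+1)}\le\ell g_i-\frac{\ell}{2\pi\sqrt n}.
\end{equation}
Recall Schur's test: if $Q$ is symmetric with nonnegative entries and $g$ is positive, then $|\xi^\top Q\xi|\le\sum_a\xi_a^2(Qg)_a/g_a$. It gives $\|\Gamma\|\le\ell$. Different ladders have disjoint members, so $\|H_t\|\le\ell+4\eps$. This settles the first case.

In the second case, let $Q$ consist of $\Gamma$ and the star at the top hub, and give the top hub weight $1$. Since $\eps\le L/(2\pi)$, inequality \eqref{eq:slack} gives $(Qg)_a\le Lg_a$ at every member $a$. At the top hub, $Qg$ is at most $2\eps n^{-1/2}\sum_{i<n}(i+1)^{-1/2}\le4\eps$. Adding the funnel entries, we obtain
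\[
|\xi^\top H_t\xi|\le L\|\xi_{\rm ladder}\|^2+6\eps\|\xi_{\rm funnel}\|^2\le L\|\xi\|^2.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:funnel}
If $W_t$ contains the funnel and $j$ is any target, then the value of $z$ at the top hub is at least $A_D$.
\end{lemma}

\begin{proof}
Follow the chain of hubs from $j$ to the top hub. We show by induction that the value $h$ of $z$ at the hub $v$ of level $i$ satisfies
\[
A_i\le h\le(60\omega)^iA_i .
\]
For $i=0$ we have $h=1$. For the inductive step, write $k=k_i$. Let $v'$ be the next hub in the chain, and let $Y$ be its set of relays.

Let $\Omega$ be obtained from $W_t$ by removing $v$ and all funnel nodes from which $v$ was built. Define $\Omega'\subseteq\Omega$ in the same way for $v'$. Both sets satisfy the hypothesis of \eqref{eq:cut}, and $v'\in\Omega$. Thus
\[
\|z_\Omega\|\le\omega\eps h,\qquad \|z_{\Omega'}\|\le\omega^2\eps^2h .
\]
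The neighbours of $Y$ other than $v$ are $v'$ and the other members of the group, all of which lie in $\Omega$. Since $\mathcal S$ is nonexpansive,
\begin{equation}
\label{eq:relay}
\|z_Y-\mathcal S(hH_{Y,v})\|\le2\omega\eps^2h .
\end{equation}

Put $s=\eps h/\sqrt k$. The choice of $k$ gives $s\ge2\theta$ and $\sqrt k\,\theta\ge\eps A_i/4$. If the label of $v$ is nonzero, one third of the entries of $hH_{Y,v}$ equal $s$ and the others equal $-s/2$. These entries sum to zero, but after soft-thresholding their sum is
\[
\frac k3(s-\theta)-\frac{2k}3\Bigl(\frac s2-\theta\Bigr)=\frac{k\theta}3 .
\]
If the label is zero, the thresholded sum is $k(s-\theta)\ge k\theta$.

The neighbours of $v'$ lie in $Y\cup\Omega'$. By \eqref{eq:fp}, \eqref{eq:relay} and \eqref{eq:cond},
\begin{align*}
z_{v'}&\ge\frac\eps{\sqrt k}\sum_{y\in Y}z_y-\eps\|z_{\Omega'}\|-\theta
\ge\frac{\eps\sqrt k\,\theta}3-3\omega^2\eps^3h-\theta\\
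&\ge\eps^2A_i\Bigl(\frac1{12}-\frac1{40}-\frac1{40}\Bigr)=A_{i+1}.
\end{align*}
Finally, $z_{v'}\le\eps\|z_Y\|+\eps\|z_{\Omega'}\|\le2\omega\eps^2h\le(60\omega)^{i+1}A_{i+1}$.
\end{proof}

Call a leaf \emph{central} if it, and each of its non-root ancestors, has rank between $n/3$ and $2n/3$ among its siblings. There are at least $(n/3)^d$ central leaves.

\begin{lemma}
\label{lem:ladder}
If $t$ is the late node of a central leaf and $j$ is any target, then $|(C_t^*)_{tj}|\ge B_d$.
\end{lemma}

\begin{proof}
Since $T<t\le T+\nu$, the window contains the funnel, and Lemma~\ref{lem:funnel} applies. Hold the positive value at the top hub fixed. The equations \eqref{eq:fp} for all the ladder members in the window then define a contraction. It preserves the nonnegative orthant, because all the entries involved are nonnegative. Hence $z\ge0$ on these nodes.

We show by induction that $z\ge B_i$ at the late node of the depth-$i$ vertex on the path to the leaf. The case $i=0$ is Lemma~\ref{lem:funnel}. Suppose the claim holds at depth $i<d$, and consider the ladder driven by that node. Let $r\in[n/3,2n/3]$ be the rank of the next vertex on the path. By the preorder numbering, the members in the window are exactly $w_1,\ldots,w_r$ and $o_{r+1},\ldots,o_n$. On these members, \eqref{eq:fp}, nonnegativity and \eqref{eq:cond} give
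\[
(I-\Gamma)z\ge\Bigl(\frac{\eps B_i}{\sqrt n}-\theta\Bigr)\mathbf 1\ge b\,\mathbf 1,\qquad b=\frac{\eps B_i}{2\sqrt n}.
\]

Now take a member at offset $k$, and let $n'\ge n/3$ be the length of the opposite list. Since $\ell=\sin\pi\mu\le\pi\mu$, the relations \eqref{eq:hilbert} give
\[
\bigl((I-\Gamma)u\bigr)_k=\frac\ell\pi\sum_{l\ge n'}\frac{u_l}{k+l+1-\mu}\le2\mu\sum_{l\ge n'}\frac{u_l}{l+1}=2u_{n'}\le4n^{-\mu}.
\]
The matrix $(I-\Gamma)^{-1}=\sum_{m\ge0}\Gamma^m$ has nonnegative entries, so $z\ge\frac14bn^\mu u$ on this ladder. The node $w_r$ has offset $0$. Hence $z_{w_r}\ge\frac14bn^\mu=B_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each period of length $2T$ contains at least $T/(2P)$ copies of the configuration. By \eqref{eq:signs} and Lemma~\ref{lem:ladder}, the limit inferior in the theorem is at least
\begin{equation}
\label{eq:final}
\frac{(n/3)^dJB_d^2}{4P}=c'\,\frac JP\,n^{2\mu d},
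\end{equation}
where $c'>0$ depends only on $\eps,D,d$. It remains to choose parameters satisfying \eqref{eq:cond}, $P\le T$, and one of the hypotheses of Lemma~\ref{lem:norm}. The first condition in \eqref{eq:cond} will hold by the choice of $\eps$, and the second holds for all large $\lambda$.

\emph{The case $\lambda=\sqrt T$.} Take
\[
D=d=1,\qquad \ell=L,\qquad \eps=\min\{L/7,(60\omega)^{-2}\},\qquad J=k_0,
\]
and let $n$ be the largest multiple of $3$ not exceeding $(\eps A_1\lambda/2)^2$. The last two conditions in \eqref{eq:cond} hold by construction, and $P\le5J+n\le T$. For large $T$ we have $J\gtrsim T$ and $n\gtrsim T$. Since $2\mu=\alpha$, the quantity \eqref{eq:final} is $\gtrsim T^\alpha$.

\emph{The general case.} Constants may now also depend on $\delta$. Put $\eta=\delta/2$, fix an integer $D>1/\beta$, and let $\ell=L-4\eps$. As $\eps\to0$, we have $2\mu\to\alpha$. We may therefore fix a small $\eps$ obeying the first condition in \eqref{eq:cond}, and a large $d$, such that
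\[
2\mu\ge\alpha-\eta,\qquad \chi:=(1-\eta)(1-2\mu+1/d)<\beta .
\]
Let $J=\lfloor\Lambda/(10D)\rfloor$, and let $n$ be the largest multiple of $3$ not exceeding $\Lambda^{(1-\eta)/d}$.

Note that $\lambda^2\le\Lambda\le\lambda^{2/\beta}$. For large $\lambda$ we have $k_0\le\eps^2\Lambda/4\le J$. We also have $\prod_ik_i\gtrsim\lambda^{2D}$, which eventually exceeds $J$. Next,
\[
\frac{\eps B_{d-1}}{\sqrt n}\gtrsim n^{-d(1-2\mu+1/d)/2}\ge\Lambda^{-\chi/2}\ge\lambda^{-\chi/\beta},
\]
so the left side eventually exceeds $2\theta$. Thus \eqref{eq:cond} holds for large $\lambda$, and so does $P\le\Lambda/2+2\Lambda^{1-\eta}\le\Lambda\le T$. The quantity \eqref{eq:final} is then $\gtrsim\Lambda^{2\mu(1-\eta)}\ge\Lambda^{\alpha-\delta}$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, both of its bounds, multiplied by $\lambda/(2\kappa)$, hold with $F_t(C_t)-F_t(C_t^*)$ in place of $e_t^2$.
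\end{corollary}

\begin{proof}
The function $F_t$ is $(\lambda/\kappa)$-strongly convex.
\end{proof}

\begin{remark}
\label{rem:single}
The averaging over time in Section~\ref{sec:upper} cannot be dropped. In the case $\lambda=\sqrt T$, take $n=3$ and keep the other parameters. Lemma~\ref{lem:ladder} then gives infinitely many $t$ at which $\sigma_{t-1}^2$ and $\mathbb E\,e_t^2$ are both at least $JB_1^2\gtrsim T$.
\end{remark}

\begin{remark}
The hard stream can be placed exactly on a union of $S$ orthogonal subspaces. Let $T=ST'$ with $T'$ large, and interleave $S$ independent copies of the stream for window length $T'$, each in its own $T'$-dimensional subspace. The SR problem splits into blocks, and \eqref{eq:signs} gives average squared error $\gtrsim(T/S)^\alpha$ for $\lambda=\sqrt{T'}$. Here $\lambda$ is the square root of the subspace dimension, which is the scaling recommended for noisy SSC in \cite{SEC}.
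\end{remark}

\begin{remark}
The growth with $T$ is caused by the $\ell_1$ term. Without that term, the minimizer is $I-G_t^{-1}\operatorname{Diag}(G_t^{-1})^{-1}$. The padded matrices $G_t^{-1}$ and $G_{t+1}^{-1}$ each differ from the inverse Gram matrix of their common points by a rank-one matrix of norm at most $\kappa$. Their diagonal entries in the window lie in $[1,\kappa]$. It follows that $\sigma_t\lesssim1$. Restoring the $\ell_1$ term moves the minimizer by at most $\kappa T/\lambda$ in Frobenius norm, so $\sigma_t\lesssim1$ also holds when $\lambda\ge T$. Some upper limit on $\lambda$ is therefore necessary in Theorem~\ref{thm:lower}.
\end{remark}

We have not determined the optimal rate for $\sqrt T\ll\lambda\ll T$, or the best dependence of the constants on $\kappa$. The results concern the coefficients and the SR objective, and make no claim about the labels produced by spectral clustering.

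\end{document}
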